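\documentclass[12pt]{iopart}
\usepackage{iopams}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lab}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\pf}[1]{\medskip\noindent{\it #1}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{\bf Relabelling symmetry and the optimal capacity of Q-state neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mutual information between the neurons and a pattern does not change
when the $Q$ neuron states are relabelled. We determine what this symmetry
costs in networks with pair interactions and independent uniform patterns.
For every $Q$, and every group of relabellings in which any two states can
be exchanged, we prove a formula for the largest loading at which the
patterns and their relabellings can all be stable. The couplings are
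arbitrary and need not be symmetric. For the full permutation group this
capacity is $2$ at $Q=2$, $6/5$ at $Q=3$, and asymptotically $1/(2\ln Q)$.
We then show that, to leading order for large $Q$, the general hamiltonian
of Boll\'e and Verbeiren is an optimal fully invariant network for one-step
retrieval. From a random cue of overlap $\rho$ it recovers almost all sites
up to the loading $\rho^2/(2\ln Q)$, and no fully invariant network does so
beyond it. At small positive temperature this retrieval persists for any
fixed number of parallel steps.
\end{abstract}

\maketitle

A hamiltonian for an associative memory can be optimal only within a class
of competitors. Boll\'e and Verbeiren \cite{BV} obtain a pair hamiltonian
for $Q$-state neurons by expanding the mutual information around
independence, and argue that it retrieves optimally from distant initial
states. Mutual information, however, cannot distinguish a pattern from a
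copy in which the states have been renamed. A network that is faithful to
it has to store all these copies as well.

This raises two questions. How many patterns can any pair network store
under such a requirement, and how close does the hamiltonian of \cite{BV}
come? We answer the first for every $Q$, for the full permutation group and
for a large family of its subgroups. We answer the second to leading order
for large $Q$, where the hamiltonian reaches the bound.

For $Q=2$ the optimal capacity is the classical value $2$ \cite{Co,Ga}.
Potts and clock perceptrons have been treated with the replica method
\cite{NR,GBK}. Cover's counting has been extended to group orbits that
carry a fixed binary label \cite{FBTP}, whereas here the label has $Q$
values and moves with the group. For a single Gaussian matrix, sharp
thresholds of this kind follow from conic geometry \cite{St,ALMT}. The
value of half a nat per coupling, which we meet for large $Q$, was recently
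proved for linear memories with Gaussian embeddings \cite{BKNLL,GGM}. It is
also the value that a Hebb rule is predicted to reach for sparse binary
patterns \cite{TF,Ga}. To our knowledge the dependence of the $Q$-state
capacity on the symmetry group has not been determined before. Our proofs
treat the discrete patterns themselves and use no replicas.

\nosections
Take $N$ neurons $\sigma_i\in\{1,\dots,Q\}$ and $p=\lfloor\alpha N\rfloor$
patterns whose entries $\xi_i^\mu$ are independent and uniform. A {\it
network} is a family of real $Q\times Q$ matrices $J_{ij}$, depending on
the patterns in any way, with local fields
\begin{equation}
h_i(a|\sigma)=\sum_{j\ne i}J_{ij}(a,\sigma_j).
\end{equation}
External fields can be absorbed in the $J_{ij}$, and all pair hamiltonians
are included. A configuration is {\it stable} if at every site $\sigma_i$
is the unique maximiser of $h_i(\cdot|\sigma)$. We write whp for ``with
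probability tending to one as $N\to\infty$ at fixed $Q$ and $\alpha$'', and
$o(1)$ refers to the same limit.

With the uniform law inserted for the pattern distribution and in the
denominator, the quadratic information of \cite{BV} reads
\begin{equation}
\tilde I^\mu=\frac{Q^2}{2}\sum_{a,b}\Big(\frac1N\sum_i
\delta_{\sigma_i,a}\big(\delta_{\xi_i^\mu,b}-1/Q\big)\Big)^2 .
\end{equation}
Up to an additive constant and a factor $Q$, the hamiltonian
$-N\sum_\mu\tilde I^\mu$ is therefore
\begin{equation}\label{H}
H=-\sum_{i<j}W_{ij}\,\delta_{\sigma_i,\sigma_j},\qquad
W_{ij}=\frac1N\sum_\mu\big(Q\delta_{\xi_i^\mu,\xi_j^\mu}-1\big),
\end{equation}
and we put $W_{ii}=0$. It is invariant under the full permutation group
$S_Q$. The Blume--Emery--Griffiths (BEG) model of \cite{BV} arises at $Q=3$
when two mixed moments are dropped. That step breaks the symmetry, and our
results concern the general expression (\ref{H}).

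Let $G\subset S_Q$ be a group in which any two states are exchanged by some
element. Such groups are called {\it generously transitive}. A network {\it
$G$-stores} the patterns if $\pi\xi^\mu$ is stable for all $\mu$ and all
$\pi\in G$. Averaging $J_{ij}(\pi a,\pi b)$ over $\pi$ preserves this
property, so it suffices to consider invariant couplings.

The invariant matrices form an algebra of symmetric matrices, which is
therefore commutative. It is spanned by the projector on the constant
vectors and by mutually orthogonal projectors $P_1,\dots,P_s$ that
decompose $V=\{v\in\R^Q:\sum_av_a=0\}$. If $d_k$ is the rank of $P_k$,
transitivity gives $P_k(a,a)=d_k/Q$.

Let $K\subset V$ be the convex cone generated by the vectors $e_1-e_a$, and
let $g$ be a standard Gaussian vector in $V$. For a random vector we write
$\|u\|^2=\E|u|^2$. Define $\gamma_G$ as the supremum of those $\gamma$ for
which some $K$-valued function $u=u(g)$ with $0<\|u\|<\infty$ satisfies
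\begin{equation}\label{gam}
\E\ip{g}{P_ku}\ge\gamma\,\|P_ku\|\qquad\mbox{for all }k=1,\dots,s .
\end{equation}
We shall see in (\ref{bounds}) that $0<\gamma_G<\infty$.

\lab{Theorem 1.}{\it Let $Q\ge2$, let $G$ be generously transitive and put
$\alpha_G=\gamma_G^{-2}$. If $\alpha<\alpha_G$, then whp some network, not
necessarily symmetric in $i$ and $j$, $G$-stores the patterns. If
$\alpha>\alpha_G$, then whp no network does.}

\medskip
Fix a site $i$ and put $n=N-1$. Relabel each pattern by an element of $G$,
depending only on $\xi_i^\mu$, so that $\xi_i^\mu=1$. At the other sites
the vectors
\begin{equation}
x_j^\mu=x(\xi_j^\mu),\qquad x(a)=\sqrt Q\,\big(e_a-(1,\dots,1)/Q\big),
\end{equation}
are independent and centred, with identity covariance on $V$. Up to a
constant vector, the fields at site $i$ are
\begin{equation}\label{y}
y^\mu(w)=\sum_{k=1}^s\sum_{j=1}^n w_{kj}P_kx_j^\mu ,
\end{equation}
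with free couplings $w_k\in\R^n$. Pattern $\mu$ is stable at this site if
and only if $\ip{u}{y^\mu}>0$ for all nonzero $u\in K$. We write
$y(w)=(y^\mu(w))_\mu$, and $U_k=(P_ku^\mu)_\mu$ for $U=(u^\mu)_\mu\in V^p$.
In the proof of theorem 1, positive constants may depend on $G$ and
$\alpha$ but not on $N$. We need three tools.

The first is \cite[theorem 4.6.1]{Ve}. An $n\times D$ matrix with
independent, centred, isotropic and uniformly subgaussian rows stretches
every vector by a factor in $\sqrt n\pm C(\sqrt D+t)$, except with
probability $2\rme^{-t^2}$. Apply this to $(BU)_j=\sum_\mu
\ip{u^\mu}{x_j^\mu}$. For a small $\theta>0$, a union bound over supports
gives, with probability $1-\rme^{-cn}$,
\begin{equation}\label{rip}
\fl |BU|\le C\sqrt n\,|U|\ \mbox{ for all }U,\qquad
|BU|\ge\frac{\sqrt n}{2}|U|\ \mbox{ if at most $\lceil\theta p\rceil$ of
the $u^\mu$ are nonzero}.
\end{equation}
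The first bound implies $|y(w)|\le C\sqrt n\,|w|$.

The second is Gordon's inequality \cite{Go}. Suppose that two centred
Gaussian arrays satisfy $\E X_{lm}X_{l'm'}\ge\E Y_{lm}Y_{l'm'}$, with
equality for $l=l'$. Then, for any constants $c_{lm}$, the variable
$\min_l\max_m(X_{lm}+c_{lm})$ is stochastically larger than
$\min_l\max_m(Y_{lm}+c_{lm})$. When the $x_j^\mu$ are standard Gaussian in
$V$, we apply it to
\begin{eqnarray}
X(U,w)=\ip{U}{y(w)}+\sum_kz_k|U_k||w_k|,\\
Y(U,w)=\sum_k\big(|w_k|\ip{\Gamma}{U_k}+|U_k|\ip{g'_k}{w_k}\big).
\label{Y}
\end{eqnarray}
Here $z_k\in\R$, $g_k'\in\R^n$ and $\Gamma=(g^\mu)_\mu\in V^p$ are
independent standard Gaussians (see \cite{ABGVH} for such comparisons with
several blocks). The covariances of $X$ and $Y$ differ by
\[
\sum_k\big(|U_k||U'_k|-\ip{U_k}{U'_k}\big)
\big(|w_k||w'_k|-\ip{w_k}{w'_k}\big)\ge0 ,
\]
which vanishes if $U=U'$ or $w=w'$. So either variable may be the
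minimising one, and compact index sets are allowed by continuity. For
$|U|^2\le p$ and bounded $w$ the terms in $z_k$ are $o(p)$.

The third tool carries such estimates over to the discrete patterns. Its
proof follows the method of \cite{MS}, and large coordinates are set aside
as in \cite{OT}.

\lab{Lemma.}{\it For every $\varepsilon>0$ there are $\eta,c>0$ such that
the following holds for large $n$. Let $f:V\to\R$ be $1$-Lipschitz with
$|f(0)|\le1$, and let $A\subset\{1,\dots,n\}$. Let ${\cal W}$ be a nonempty
compact set of couplings with $|w_k|\le1$ and with $|w_{kj}|\le\eta$ for
$j\notin A$. Put
\begin{equation}
M=\min_{w\in{\cal W}}\frac1p\sum_\mu f(y^\mu(w))^2,
\end{equation}
and define $M'$ in the same way after replacing the $x_j^\mu$, $j\notin A$,
by standard Gaussians. Then $M$ and $M'$ lie within $\varepsilon$ of the
same deterministic number, with probability $1-\rme^{-cn}$.}

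\pf{Proof.} The first bound in (\ref{rip}) holds in both models and makes
the minimised function uniformly Lipschitz in $w$. At a total cost
$\varepsilon/3$ we may thus replace ${\cal W}$ by a subset of $\rme^{Cn}$
points, and the minimum by
\[
F=-\frac{1}{\beta p}\ln\sum_w\exp\Big(-\beta\sum_\mu f(y^\mu(w))^2\Big),
\]
where $C$ and $\beta$ depend on $\varepsilon$ but not on $\eta$.

Let each pattern be drawn from either model. Adding pattern $\mu$ to the
others raises $\beta pF$ by $-\ln Z$. Here $Z=[\exp(-\beta f(y^\mu)^2)]$,
and $[\cdot]$ is the Gibbs average over $w$ defined by the other patterns.
Jensen's inequality gives $0\le-\ln Z\le\beta[f(y^\mu)^2]$. Each $y^\mu(w)$
is uniformly subgaussian, so $-\ln Z$ is uniformly subexponential given the
other patterns. Bernstein's inequality for martingales now gives $|F-\E
F|\le\varepsilon/3$ with probability $1-\rme^{-cn}$.

To compare the means, exchange the patterns one at a time. By the same tail
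bound, $-\ln Z$ can be approximated in mean, to any accuracy, by a
continuous function of $Z\in[0,1]$, and hence by a fixed polynomial. The
moment $\E Z^m$ is an average over $w^1,\dots,w^m$ of the expectation of a
bounded Lipschitz function of $(y^\mu(w^1),\dots,y^\mu(w^m))$. Given the
inputs in $A$, this vector is a constant plus a sum of independent centred
terms of size $\Or(\eta)$. Its covariance is bounded and is the same in
both models. By Lindeberg's theorem the two expectations differ by an
amount that tends to zero with $\eta$, uniformly. For small $\eta$ the two
values of $\E F$ therefore differ by at most $\varepsilon/3$. \done

\pf{Proof of theorem 1 for $\alpha<\alpha_G$.} Put
$\gamma=\alpha^{-1/2}>\gamma_G$. There is a $\kappa\in(0,1)$ such that
\begin{equation}\label{gap}
\sum_k\big(\gamma\|P_ku\|-\E\ip{g}{P_ku}\big)_+\ge2\kappa
\end{equation}
for all $K$-valued $u$ with $\|u\|=1$, however coupled to $g$. Otherwise
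take a sequence along which the sum tends to zero, and a weak limit $u$ of
its conditional expectations given $g$. This limit is $K$-valued and
satisfies (\ref{gam}). It is nonzero because $\E\ip{g}{u}\ge\gamma$. That
contradicts $\gamma>\gamma_G$.

Consider Gaussian inputs first. For $U\in K^p$ with $|U|^2=p$,
\[
\max_{|w_k|\le1}Y(U,w)=\sum_k\big(|U_k||g_k'|+\ip{\Gamma}{U_k}\big)_+ .
\]
We have $|g_k'|/\sqrt p\to\gamma$, and the empirical law of the $-g^\mu$
can be coupled to $g$ with vanishing mean square error. By (\ref{gap}) the
right hand side is whp at least $(2\kappa-o(1))p$, uniformly in $U$.
Gordon's inequality then gives whp
\[
\max_{|w_k|\le1}\ip{U}{y(w)}\ge\kappa\sqrt p\,|U|\qquad\mbox{for all }U\in K^p .
\]
A convex combination $U$ of the generators of $K^p$ has $\sum_\mu
u^\mu_1=1$, hence $\sqrt p\,|U|\ge1$. By the minimax theorem, some $w$ with
$|w_k|\le1$ has $y_1^\mu-y_a^\mu\ge\kappa$ for all $\mu$ and $a\ne1$. The
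law of the shortest such $w$ is invariant under rotations of $\R^n$, so whp
all its entries are $o(1)$.

Apply the lemma with $A$ empty, ${\cal W}$ as large as allowed, and
$f(y)=\frac12\max_{a\ne1}(\kappa-y_1+y_a)_+$. Since $M'=0$ whp, the
discrete patterns admit, with probability $1-\rme^{-cn}$, a $w$ with
$\sum_\mu f(y^\mu(w))^2\le2\varepsilon p$.

Suppose that no couplings stabilise all patterns at this site. By Gordan's
theorem of the alternative, some $U\in K^p$ with $|U|=1$ is orthogonal to
every vector of fields. In particular $BU=0$. For $u\in K$ we have
$u_1\le|u|\le\sqrt2u_1$ and $\ip{u}{y}\ge u_1(\kappa-2f(y))$. With the $w$
just found, the Cauchy--Schwarz inequality gives
\[
\sum_\mu|u^\mu|\le4\sqrt{\varepsilon p}/\kappa .
\]
The part of $U$ outside its $\lceil\theta p\rceil$ largest components thus
has norm at most $4\sqrt{\varepsilon/\theta}/\kappa$. For small
$\varepsilon$ this contradicts $BU=0$ and (\ref{rip}). The failure
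probability is exponentially small, so whp all $N$ sites succeed.

\pf{Proof of theorem 1 for $\alpha>\alpha_G$.} Choose
$\gamma>\alpha^{-1/2}$ and $u$ satisfying (\ref{gam}), with $\|u\|=1/2$.
Let $E=\{k:\|P_ku\|>0\}$, and let $K'$ consist of the $v\in K$ with
$P_kv=0$ for $k\notin E$. Then $u\in K'$ almost surely. The stability
conditions coming from $K'$ involve only the $w_k$ with $k\in E$, which
therefore cannot all vanish. Discard the other blocks and normalise
$|w|=1$. Stability implies $f(y^\mu)=0$, where
\[
f(y)=\max\{-\ip{v}{y}:v\in K',\ |v|\le1\}.
\]

Fix a set $A$ whose size does not depend on $n$, and make the inputs
outside $A$ Gaussian. Write $w=w^A+w^L$ with $w^A$ supported on $A$ and
$w^L$ off $A$, and put $b=y(w^A)$ and $\tau=|w^L|$. We have
\begin{equation}\label{mm}
\Big(\frac1p\sum_\mu f(y^\mu)^2\Big)^{1/2}
=\frac1p\max_U\big(-\ip{U}{b}-\ip{U}{y(w^L)}\big),
\end{equation}
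the maximum being over $U\in(K')^p$ with $|U|^2\le p$. Condition on the
inputs in $A$. To bound the minimum over $w$ from below, Gordon's
inequality lets us replace the last term by $Y(U,w^L)$. We make two choices
of $U$.

First take $u^\mu=u(g^\mu)$, which is admissible whp. It is independent of
the centred inputs in $A$, so $\ip{U}{b}=o(p)$ uniformly in $w$. By the law
of large numbers and (\ref{gam}), the value obtained is at least
\[
(\gamma-\alpha^{-1/2})\sum_{k\in E}|w_k^L|\,\|P_ku\|-o(1)\ge c_1\tau-o(1).
\]

Next take the $U$ that maximises $-\ip{U}{b}$. The value is at least $(\E
f(b^1)^2)^{1/2}-C\tau-o(1)$, again uniformly. The convex cone $K'$ lies in
none of the kernels of the $P_k$, $k\in E$, so it contains a unit vector
$v$ outside all of them. The variable $\ip{v}{b^1}$ is centred, has variance
$\sum_k|P_kv|^2|w_k^A|^2\ge c|w^A|^2$, and has fourth moment at most
$C|w^A|^4$. By H\"older's inequality its negative part has mean at least
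$c_2|w^A|$. The second value is thus at least
$c_2\sqrt{1-\tau^2}-C\tau-o(1)$.

For every $\tau$ one of the two values is bounded away from zero. Hence whp
the square of (\ref{mm}) exceeds some $c_3>0$ for all unit $w$, and $c_3$
does not depend on $A$. Apply the lemma with $\varepsilon=c_3/3$. Every
unit $w$ satisfies its hypothesis for some $A$ of size
$\lceil\eta^{-2}\rceil$, and there are polynomially many such sets. So whp
no unit $w$ makes all the $f(y^\mu)$ vanish for the discrete patterns.
\done

We turn to examples. Let $u^*$ be the point of $K$ nearest to $g$, and put
$\delta_Q=\E|u^*|^2=\E\ip{g}{u^*}$. Since $|u^*|$ is the distance from $g$
to the polar cone,
\begin{equation}\label{delta}
\delta_Q=\E\min_t\Big((t-z_1)^2+\sum_{a=2}^Q(z_a-t)_+^2\Big)
\end{equation}
with independent standard normals $z_a$. For $Q=2$ the cone is a half-line
and $\delta_2=1/2$. For $Q=3$ it is a sector of angle $\pi/3$ and
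$\delta_3=2\cdot\frac16+\frac12=\frac56$.

For large $Q$ we have $\delta_Q\sim2\ln Q$. The upper bound follows by
taking $t=\max_{a\ge2}z_a$. For the lower bound, the sum in (\ref{delta})
typically exceeds a power of $Q$ when $t\le(1-\varepsilon)\sqrt{2\ln Q}$,
and for larger $t$ the first term suffices.

The matrices $\E u^*g^{\rm T}$ and $\E u^*u^{*\rm T}$ commute with the
permutations of $2,\dots,Q$. On $V$ they are therefore combinations of the
identity and $x(1)x(1)^{\rm T}$, whose traces against $P_k$ both equal
$d_k$. It follows that
\[
\E\ip{g}{P_ku^*}=\|P_ku^*\|^2=\delta_Qd_k/(Q-1).
\]
Taking $u=u^*$ gives $\gamma_G\ge\min_k\|P_ku^*\|$. Conversely, any $u$ in
(\ref{gam}) satisfies
\[
\gamma\sum_k\|P_ku\|\le\E\ip{g}{u}\le\E\ip{u^*}{u}
\le\sum_k\|P_ku^*\|\,\|P_ku\| .
\]
Together these give
\begin{equation}\label{bounds}
\frac{Q-1}{\delta_Q\max_kd_k}\le\alpha_G\le\frac{Q-1}{\delta_Q\min_kd_k}.
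\end{equation}
When the ranks are equal, $\alpha_G=s/\delta_Q$. In particular
\begin{equation}\label{full}
\alpha_{S_Q}=\frac1{\delta_Q},\qquad\alpha_{S_2}=2,\qquad
\alpha_{S_3}=\frac65,\qquad\alpha_{S_Q}\sim\frac1{2\ln Q}.
\end{equation}
This bounds the loading of every pair hamiltonian that has all maximisers
of the mutual information with each pattern among its strict local minima.
The dihedral group with $Q$ odd gives $(Q-1)/(2\delta_Q)$. The translations
of $\mathbb{Z}_2^d$, with $Q=2^d$, give $(Q-1)/\delta_Q$, a gain by exactly
the factor $Q-1$.

In general the capacity is not $s/\delta_Q$. Let the $Q=q^d$ states be the
leaves of a rooted $q$-ary tree, and let $G$ be its automorphism group.
Then $s=d$, and $P_k$ is the difference between the averages over the
subtrees rooted at depths $k$ and $k-1$. We claim that
\begin{equation}
\alpha_G=1/\delta_q\qquad\mbox{for every depth }d .
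\end{equation}
Projecting $g$ on the cone generated by the $e_1-e_a$, with $a$ a sibling
of $1$, shows that $\gamma_G^2\ge\delta_q$. Conversely, given $u$, let $k$
be the first index with $\|P_ku\|>0$. Then $u$ sums to zero on each subtree
rooted at depth $k-1$. Since $u_a\le0$ for $a\ne1$, it is supported on the
one that contains state $1$. So $P_ku$ lies in an isometric copy of the
cone $K$ for $q$ states, and $\E\ip{g}{P_ku}\le\sqrt{\delta_q}\|P_ku\|$.
This proves the claim. The binary tree thus stores two bits per free
coupling at every depth, whereas groups with equal ranks approach
$1/(2\ln2)$ bit.

Finally we compare the hamiltonian (\ref{H}) with its competitors, allowing
errors and distant initial states. A {\it cue} of overlap $\rho$ is
obtained from a pattern by keeping each entry with probability $\rho$ and
otherwise redrawing it uniformly. This is done independently at each site,
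after the couplings are fixed. The {\it accuracy} ${\cal A}$ of a network
is the probability that $\xi_i^\mu$ is the unique maximiser of
$h_i(\cdot|\sigma)$, for a uniform pair $(i,\mu)$ and a cue $\sigma$ of
$\xi^\mu$. In the parallel dynamics at temperature $T$, all neurons
independently choose the state $a$ with probability proportional to
$\exp(h_i(a|\sigma)/T)$.

\lab{Theorem 2.}{\it Fix $0<\rho\le1$ and $\lambda,\varepsilon>0$. Let $Q$
be sufficiently large and $\alpha=\lambda\rho^2/(2\ln Q)$.

(a) Whp every network with $S_Q$-invariant couplings has ${\cal
A}\le1/\lambda+\varepsilon$.

(b) If $\lambda<1$, the hamiltonian (\ref{H}) has $\liminf_N\E{\cal
A}\ge1-\varepsilon$. Moreover, run its parallel dynamics at a fixed
$0<T\le(\ln Q)^{-2}$ from a cue of $\xi^1$. For each fixed $t\ge1$, whp the
state after $t$ steps differs from $\xi^1$ at no more than $N/(\ln Q)^2$
sites.}

\pf{Proof of (a).} It suffices to prove the bound whp at one site, since
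the fraction of exceptional sites then tends to zero in probability.
Relabel as before, so that the correct state is $1$ and the field is
$y(w)=\sum_jw_jx(\sigma_j)$. Let ${\bf P}$ and ${\bf E}$ refer to the
choice of $\mu$ and of the cue, with the patterns fixed. Let $\Psi$ be the
standard normal tail function and $\ell=(\ln Q)^4$. For a small
$\eta=\eta(Q)$ and any fixed $L$, the following three statements hold whp.

(i) Under ${\bf P}$, the restriction $\sigma_A$ is uniform up to $o(1)$ in
total variation, simultaneously for all $|A|\le L$. This follows from
Hoeffding's inequality.

(ii) For all $a$ and $w$,
\begin{equation}
{\bf E}\,y_a(w)^2\le\Lambda|w|^2,\qquad
\Lambda=\rho^2(1+\alpha^{-1/2})^2+2\sim\frac{2\ln Q}{\lambda}.
\end{equation}
Indeed, the cue average of $y_a$ is $\rho\sum_jw_jx_a(\xi_j^\mu)$. The
matrix $(x_a(\xi_j^\mu))$ has independent, identically distributed, bounded
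and centred entries of variance below one. Its norm is therefore whp at
most $\sqrt p+\sqrt n$ \cite{YBK}. By (i), the cue variance contributes at
most $(1+o(1))|w|^2$.

(iii) Let $|A|\le L$, and let $w$ be a unit vector that vanishes on $A$ and
has all $|w_j|\le\eta$. Let $c_a=c_a(\sigma_A)$ be any functions with
$\sum_a\Psi(c_a)=\ell$. Then, simultaneously for all these choices,
\begin{equation}\label{low}
{\bf P}\big(y_a(w)<c_a-3\mbox{ for all }a\big)\le2/\ln Q .
\end{equation}

To prove (iii), round $c_a$ to $c_a'=\max(\lfloor c_a\rfloor,-Q)$ if
$c_a\le Q$, and to $c'_a=\infty$ otherwise. Then $c_a\le c_a'+1$ and
$\sum_a\Psi(c_a')\ge\ell-1$, and the number of pairs $(A,c')$ is polynomial
in $n$. Approximate $w$ by a point $w'$ of a $Q^{-2}$-net of the admissible
vectors, with at most $(3Q^2)^n$ points. By (ii), ${\bf
P}(|y(w-w')|>1)\le\Lambda Q^{-3}$. It remains to treat the event that
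$y_a(w')<c_a'-1$ for all $a$.

Average also over the patterns. Then $y(w')$ is independent of $\sigma_A$.
As $\eta\to0$ its law approaches that of $(z_a-\bar z)_a$, where $\bar z$
is the mean of $Q$ independent standard normals $z_a$. For this vector the
event has probability at most $\rme^{-Q/2}+\rme^{1-\ell}$. So for small
$\eta$ its averaged probability is at most $5\rme^{-\ell}$. By Chernoff's
bound over the $p$ patterns, its ${\bf P}$-probability exceeds $1/\ln Q$
with probability at most
\[
(5\rme^{1-\ell}\ln Q)^{p/\ln Q}\le\exp\big(-\lambda\rho^2n(\ln Q)^2/4\big).
\]
A union bound over $A$, $c'$ and $w'$ proves (\ref{low}).

Now take any couplings. Order them by decreasing modulus and put
$\tau_l^2=\sum_{j\ge l}w_j^2$. We distinguish cases by the critical index,
as in \cite{Se}.

Suppose that $0<|w_l|\le\eta\tau_l$ for some $l\le L$. Normalise
$\tau_l=1$ and split the field as $b+y$, where $b$ comes from
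$A=\{1,\dots,l-1\}$. Put $c_a=\vartheta-b_a$, with $\vartheta$ determined
by $\sum_a\Psi(c_a)=\ell$. Define $\omega\sim\sqrt{2\ln Q}$ by
$\Psi(\omega)=\ell(\ln Q)/Q$. At most $Q/\ln Q$ states have $c_a\le\omega$.
The $c_a$ are exchangeable when $\sigma_A$ is uniform, so by (i) state $1$
is among them with probability at most $1/\ln Q+o(1)$. If state $1$ wins,
then $y_1-c_1=\max_a(y_a-c_a)$. By (ii) and (iii) the accuracy is therefore
at most
\[
\frac{3}{\ln Q}+\frac{\Lambda}{(\omega-3)^2}+o(1)
\le\frac1\lambda+\frac\varepsilon2 .
\]

If $w_L=0$, the accuracy is at most $1/Q+o(1)$ by (i). In the remaining
case $|w_l|>\eta\tau_l>0$ for all $l\le L$, so that
$\tau_{l+1}^2\le(1-\eta^2)\tau_l^2$. For a large $D=D(Q)$ this gives
$\tau_{l+D}\le Q^{-2}|w_l|$ whenever $l+D\le L$. Choose $r$ with
$(1-2/Q)^r\le Q^{-2}$, set $L=(r+1)D$, and split the field as $b+y$ with
$A=\{1,\dots,L-1\}$.

For $a\ne1$ we have $b_1-b_a=\sqrt Q\sum_{j\in A}w_j\epsilon_j$ with
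$\epsilon_j\in\{0,\pm1\}$. Given the other terms, distinct values of
$(\epsilon_D,\epsilon_{2D},\dots,\epsilon_{rD})$ give results more than
$2|w_{rD}|$ apart. Hence $|b_1-b_a|\le|w_{rD}|$ has probability at most
$Q^{-2}+o(1)$. By (ii), $|y|>|w_{rD}|/2$ has probability at most $4\Lambda
Q^{-3}$. Outside these events $b$ alone decides whether state $1$ wins, so
the accuracy is at most $3/Q+o(1)$.

\pf{Proof of (b).} Let $R$ be the part of $W$ due to the patterns
$\mu\ge2$, and let $\sigma$ be a cue of $\xi^1$. Pattern $1$ contributes
$\rho(\delta_{a,\xi_i^1}-1/Q)+o(1)$ to $h_i(a|\sigma)$. Given $\xi^1$,
$\sigma$ and the entries at site $i$, the noise terms
$\sum_jR_{ij}\delta_{\sigma_j,a}$ are independent for different $a$. They
are asymptotically normal, with mean zero and variance $\alpha(Q-1)/Q$.

Put $\kappa=\rho(1-\sqrt\lambda)/10$. Since $\lambda\rho^2=2\alpha\ln Q$,
the noise is at least $-\kappa$ for the correct state and at most
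$\rho\sqrt\lambda+\kappa$ for all others, except with probability
\begin{equation}\label{unsafe}
2\rme^{-\kappa^2/2\alpha}+o(1)=2Q^{-\kappa^2/\lambda\rho^2}+o(1).
\end{equation}
Outside this event the correct state leads by at least $7\kappa$. The same
holds for $\sigma=\xi^1$, where the signal is at least as large. This
proves the statement on ${\cal A}$.

Let $\Delta=(\ln Q)^{-2}$, and let $\phi_t$ be the expected fraction of
wrong sites after $t$ steps. A lead of $3\kappa$ is overturned thermally
with probability at most $Q\rme^{-3\kappa/T}$. So $\phi_1\le\Delta/3$ for
large $N$. To propagate this bound we need two facts.

The first is that small perturbations disturb few fields. Put
$m=\lfloor\Delta N/Q\rfloor$. Whp, for all $z,z'\in\{0,\pm1\}^N$ with at
most $m$ nonzero entries each,
\begin{equation}\label{sparse}
\ip{z'}{Rz}\le\kappa m/10 .
\end{equation}
Here $N\ip{z'}{Rz}$ is a sum of $p-1$ independent copies of
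$\Omega=\sum_{i\ne j}z_i'z_j\ip{x_i}{x_j}$. The variable $\Omega$ is the
average, over all sets $I$ of sites, of $4\sum_{i\in I}z_i'\ip{x_i}{S}$
with $S=\sum_{j\notin I}z_jx_j$. Given $S$, each $\ip{x_i}{S}$ is centred,
has variance $|S|^2$ and is bounded by $Qm$. Also
$\Pr(|S|\ge v)\le2\exp(-v^2/2Qm)$ by Hoeffding's inequality in Hilbert
space \cite{Pi}, so $\E\exp(|S|^2/4Qm)\le3$. Using $\rme^v\le1+v+v^2$ for
$|v|\le1$, and Jensen's inequality twice, we get
\[
\E\exp\frac{\Omega}{8Qm}\le\max_I\E\exp\frac{|S|^2}{4Q^2m}\le3^{1/Q}.
\]
A given pair thus violates (\ref{sparse}) with probability at most
$\exp(-(\kappa/80-\alpha\ln3)N/Q)$. There are at most $(2\rme
N/m)^{2m}\le\exp(CN/(Q\ln Q))$ pairs, with $C$ absolute. So (\ref{sparse})
follows for large $Q$.

The second fact is that the errors are spread evenly over the states. Let
$F_{ab}$ be the fraction of sites with $\xi_i^1=a$ and $\sigma_i(t)=b$. We
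claim that $F_{ab}-\E F_{ab}\to0$ in probability. Realise each update as
the maximiser of $h_i(a)+T\zeta_{ia}$, with fresh independent Gumbel
variables $\zeta_{ia}$. The trajectory is then a function of $N$
independent site data, each consisting of pattern entries, a cue entry and
noise variables.

Call the data regular if the operator norm of $W$ is at most a large
constant and if, at each of the $t$ steps and for all $v>0$, at most
$(Q^2v/T+N^{-1/4})N$ sites have two noisy fields within $v$ of each other.
The data are regular whp. For the norm this follows as in (\ref{rip}). For
the near-ties it follows from Hoeffding's inequality on a grid of values of
$v$, because differences of Gumbel variables have density at most $1/4$.

Compare two regular data sets that differ at $o(N)$ sites. If their states
differ at $o(N)$ sites at some time, then the squared field differences sum
to $o(N)$ over the sites with common data. By regularity the next states
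also differ at $o(N)$ sites. Hence their values of $F_{ab}$ differ by
$o(1)$. If $F_{ab}$ did not concentrate, there would be, along a
subsequence, two sets of regular data with probabilities bounded below and
with values of $F_{ab}$ a constant apart. By the bounded differences
inequality, applied to the Hamming distance, such sets contain points that
differ at $\Or(\sqrt N)$ sites. This contradiction proves the claim.

Suppose now that $\phi_t\le\Delta/3$. By symmetry $\E F_{ab}$ is the same
for all $a\ne b$. So whp each vector
$z^a=(\delta_{\sigma_j(t),a}-\delta_{\xi_j^1,a})_j$ has
$(2\phi_t/Q+o(1))N\le m$ nonzero entries. The field $h_i(a|\sigma(t))$
differs from $h_i(a|\xi^1)$ by $(Wz^a)_i$, to which pattern $1$ contributes
at most $\Delta\le\kappa$ in modulus. By (\ref{sparse}), with $z'$ a vector
of signs, at most $m/10$ sites have $|(Rz^a)_i|>\kappa$ for a given $a$.
Outside at most $\Delta N/10$ sites, a lead of $7\kappa$ at $\xi^1$ thus
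leaves a lead of $3\kappa$ at $\sigma(t)$. With (\ref{unsafe}) we obtain
\[
\phi_{t+1}\le\Delta/10+2Q^{-\kappa^2/\lambda\rho^2}+Q\rme^{-3\kappa/T}+o(1)
\le\Delta/3 ,
\]
and the required size of $Q$ does not depend on $t$ or $T$. Induction and
the concentration of the $F_{ab}$ finish the proof. \done

The corresponding one-step calculation for Kanter's Potts rule \cite{Ka},
which is not invariant, gives noise variance $\alpha/(Q(Q-1))$ at signal
$\rho$, in place of $\alpha(Q-1)/Q$. That rule therefore has the same
limiting mean accuracy as (\ref{H}) at $(Q-1)^2$ times the loading.

\nosections
To summarise, for uniform patterns and a generously transitive group of
relabellings, the optimal capacity of pair networks is given by
(\ref{gam}). The full symmetry of the mutual information leaves
$1/\delta_Q$. Within the fully invariant class, the one-step retrieval
threshold of the hamiltonian of \cite{BV} cannot be improved to leading
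order in large $Q$, at any fixed cue overlap. Large gains require giving up
part of the symmetry.

Some questions remain. At fixed $Q$, theorem 1 is only an upper bound for
symmetric couplings. It does not cover biased patterns, or groups such as
the single reflection of the BEG model. Theorem 2(a) does not exclude
better retrieval in several steps, and theorem 2(b) does not treat times
that grow with $N$.

\section*{References}
\begin{thebibliography}{99}
\bibitem{BV} Boll\'e D and Verbeiren T 2001 An optimal Q-state neural
network using mutual information, arXiv preprint
\bibitem{Co} Cover T M 1965 {\it IEEE Trans. Electron. Comput.} {\bf 14} 326
\bibitem{Ga} Gardner E 1988 {\it J. Phys. A: Math. Gen.} {\bf 21} 257
\bibitem{NR} Nadal J-P and Rau A 1991 {\it J. Phys. I France} {\bf 1} 1109
\bibitem{GBK} Gerl F, Bauer K and Krey U 1992 {\it Z. Phys. B} {\bf 88} 339
\bibitem{FBTP} Farrell M, Bordelon B, Trivedi S and Pehlevan C 2022
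Capacity of group-invariant linear readouts from equivariant
representations {\it Int. Conf. on Learning Representations}
\bibitem{St} Stojnic M 2013 Another look at the Gardner problem,
arXiv:1306.3979
\bibitem{ALMT} Amelunxen D, Lotz M, McCoy M B and Tropp J A 2014 {\it Inf.
Inference} {\bf 3} 224
\bibitem{BKNLL} Barnfield N, Kim J, Nichani E, Lee J D and Lu Y M 2026
Sharp capacity thresholds in linear associative memory, arXiv:2605.05189
\bibitem{GGM} Giorlandino A, Goldt S and Maillard A 2026 Factual recall in
linear associative memories, arXiv:2605.10795
\bibitem{TF} Tsodyks M V and Feigel'man M V 1988 {\it Europhys. Lett.}
{\bf 6} 101
\bibitem{Ve} Vershynin R 2018 {\it High-Dimensional Probability}
(Cambridge: Cambridge University Press)
\bibitem{Go} Gordon Y 1985 {\it Israel J. Math.} {\bf 50} 265
\bibitem{ABGVH} Akhtiamov D, Bosch D, Ghane R, Varma K N and Hassibi B 2024
A novel Gaussian min-max theorem and its applications, arXiv:2402.07356
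\bibitem{MS} Montanari A and Saeed B 2022 Universality of empirical risk
minimization {\it Conf. on Learning Theory}
\bibitem{OT} Oymak S and Tropp J A 2018 {\it Inf. Inference} {\bf 7} 337
\bibitem{YBK} Yin Y Q, Bai Z D and Krishnaiah P R 1988 {\it Probab. Theory
Relat. Fields} {\bf 78} 509
\bibitem{Se} Servedio R A 2007 {\it Comput. Complexity} {\bf 16} 180
\bibitem{Pi} Pinelis I 1994 {\it Ann. Probab.} {\bf 22} 1679
\bibitem{Ka} Kanter I 1988 {\it Phys. Rev. A} {\bf 37} 2739
\end{thebibliography}

\end{document}
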